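# Non-linear Rescorla-Wagner algorithms and the Maximum Likelihood problems they solve.

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions of the data distribution can be learnt, without bias, by generalizations of the Rescorla-Wagner (RW) algorithm that have finitely many weights and forget old trials at a geometric rate. Linear rules learn exactly the rational functions. Smooth non-linear rules with fading memory learn exactly the ratios of entire functions. Rules whose learning rates are set by a second linear rule learn exactly the real analytic functions, and no rule learns more. This gives a dichotomy for Maximum Likelihood (ML) estimation. A smooth fading non-linearity solves no ML problem beyond those solved by linear rules, and it already fails for the $PC$ model with two causes. But a cascade of two linear rules, whose update is only quadratic, solves every regular ML problem for a polynomial model. Its fluctuations can be made to match those of the ML estimator. We assume i.i.d. trials of finitely many types, with a distribution in a given compact set.

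## 1 Introduction

Yuille [1] related the Rescorla-Wagner model [2] to probabilistic theories of causal learning such as Cheng's $PC$ theory [3]. He showed that a generalized linear Rescorla-Wagner (GLRW) algorithm recovers the $\Delta P$ and $PC$ parameters from generic data generated by those models. He closed by raising the problem of describing the ML problems that linear and non-linear GLRW can solve. His sequel [4] treats more models by adding weights for conjunctions of causes. It also gives a non-linear rule that reaches Cheng's parameters to any desired accuracy. Another non-linear rule appears in [5].

The difficulty is that the weights never stop fluctuating, and a non-linearity turns fluctuations into bias. For stochastic approximation with step size $\alpha$ the bias is typically of order $\alpha$, and extrapolation reduces its order [6,7]. This leaves open what non-linear rules can learn exactly. We obtain the following answer.

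| Algorithm | Functions learnt | Regular ML problems solved |
|---|---|---|
| linear | rational | those with a rational solution |
| smooth, fading memory | ratios of entire functions | those with a rational solution |
| cascade | real analytic | all, using quadratic updates |

The closest mathematical work concerns simulating one coin with another. There, finite automata give rational functions [8], and simulations with exponential tails give analytic functions [9]. Our linear case, and the necessity of analyticity, are counterparts of these results. But the simulations of [9] use unrestricted memory and computation, whereas we iterate one fixed update on finitely many weights. The main contributions here are the middle row, and the fact that cascades attain the last row.

Section (2) sets up ML estimation. Section (3) defines the algorithms and limits what they can converge to. Section (4) constructs algorithms which attain these limits. Section (5) applies the results to ML and calculates the fluctuations. Section (6) treats many generative and preventative causes.

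## 2 Causal Models and Maximum Likelihood

A trial $x=(E,\vec C)$ records whether the effect occurred and which causes were present. We number the possible trial types $1,\dots,d$, with $d\ge2$. Trials are i.i.d. with an unknown distribution $p=(p_1,\dots,p_d)$, where all $p_x>0$. Throughout, $\mathcal O$ is a connected open subset of this simplex and $K$ is a compact subset of the simplex. For a word $w=x_1\dots x_t$ we write $p^w=\prod_i p_{x_i}$, and for $k\in\mathbb N^d$ we write $p^k=\prod_x p_x^{k_x}$.

A *polynomial model* gives each trial a likelihood $P(x|\theta)$ that is a polynomial in the parameters $\theta\in\Theta\subset\mathbb R^m$. The two models of [1] are examples:

$$P_{\Delta P}(E=1|\vec C)=\omega_1C_1+\omega_2C_2,\qquad P_{PC}(E=1|\vec C)=1-(1-\omega_1C_1)(1-\omega_2C_2). \tag{1}$$

So is every discrete Bayesian network, with or without hidden variables. The ML parameters are

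$$\hat\theta(p)=\arg\max_{\theta\in\Theta}\sum_x p_x\log P(x|\theta). \tag{2}$$

We do not assume that the data fit the model. The problem is *regular* on $\mathcal O$ if the maximizer is unique, interior to $\Theta$ and continuous in $p$, and the Hessian there is invertible. Then $\hat\theta(p)$ is a simple root of polynomial equations, so its components are analytic and algebraic functions of $p$.

They need not be rational. Consider the $PC$ model when the causes occur separately and together. Let $a_1,a_2,a_{12}$ be the probabilities of these three patterns with $E=0$, and $b_1,b_2,b_{12}$ those with $E=1$. Setting $q_i=1-\omega_i$, the log-likelihood is

$$\sum_{i=1}^2\{(a_i+a_{12})\log q_i+b_i\log(1-q_i)\}+b_{12}\log(1-q_1q_2).$$

It has a negative definite Hessian in the variables $\log q_i$ and tends to $-\infty$ at the boundary. So the problem is regular on the whole simplex. For symmetric data put $a=a_i+a_{12}$, $b=b_i$ and $c=b_{12}$. Then $q_1=q_2=q$, where

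$$(a+b+c)q^2+bq-a=0. \tag{3}$$

This equation is unchanged by rescaling the data, so we may vary $c$ alone. Its discriminant $(2a+b)^2+4ac$ is not the square of a rational function of $c$. Hence $\hat\omega_i$ is not rational.

## 3 Non-linear Rescorla-Wagner

### 3.1 Two-stage algorithms and three special cases

An *algorithm* has finitely many real weights with prescribed initial values. Its update depends only on the current weights and the current trial, and its output $y$ is a function of the weights. We concentrate on *two-stage* algorithms:

$$U^t=T_{x_t}(U^{t-1}),\qquad V^t=A_{x_t}(U^{t-1})V^{t-1}+g_{x_t}(U^{t-1}). \tag{4}$$

Here $T_x,A_x,g_x$ are $C^\infty$, the vector $U$ stays in a bounded set, and $y$ is a linear combination of the components of $V$. Thus $V$ follows a GLRW whose learning rates and targets are controlled by $U$, in the spirit of associability and Kalman filter models [10,11].

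The algorithm is **linear** if $A_x$ and $g_x$ are constant, so that $U$ can be dropped. This is the GLRW of [1], with any number of weights.

It is **fading** if the first stage forgets along every sequence of trials. Precisely, there is a compact convex set $Q\ni U^0$, with non-empty interior, which each $T_x$ maps into itself. For some $\ell$, all compositions of $\ell$ of these maps have Lipschitz constant at most $1/2$ on $Q$. This class contains the linear algorithms. It also contains all smooth uniformly contracting rules, such as constant step gradient descent on $C^\infty$ strongly convex losses with bounded Hessians and a small step. Any smooth combination of finitely many such contracting rules is again fading.

It is a **cascade** if the maps $T_x$ are affine, so that the first stage is itself a GLRW. This stage need not be fading. Like the variant rule of [1], it may leave a weight untouched for arbitrarily many trials. A cascade is **bilinear** if $A_x$ and $g_x$ are affine too. The whole update is then quadratic in the weights.

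### 3.2 Learning from Stochastic Samples

Let $y(w)$ be the output after the word $w$. Take i.i.d. trials $\dots,x_{-1},x_0$ and set $y_t=y(x_{-t+1}\dots x_0)$. This is the present output if training began $t$ trials ago. We write $\langle\cdot\rangle$ for expectation and $\|\cdot\|_r$ for the $L^r$ norm. Constants $C$ may change from line to line.

The algorithm *converges on $K$* if there are a limit $y_\infty$ and constants $C$ and $\rho<1$ with

$$\|y_t-y_\infty\|_2\le C\rho^t\qquad\text{for all } t \text{ and all } p\in K. \tag{5}$$

It *learns $F$ on $K$* if, in addition, $\langle y_\infty\rangle=F(p)$ on $K$. A class of algorithms *learns $F$ on $\mathcal O$* if, for each compact $K\subset\mathcal O$, some member of the class learns $F$ on $K$.

Condition (5) makes both the mean and the variance converge geometrically, which is the requirement in [1]. A linear algorithm satisfies it at $p$ whenever $\langle A_x\otimes A_x\rangle$ has spectral radius below one. It excludes learners that average over their whole history, which cannot keep up with a changing environment.

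### 3.3 What Can These Algorithms Converge to?

Let $\mathcal H=\{z\in\mathbb C^d:\sum_xz_x=1\}$.

**Theorem 1.** *Suppose that an algorithm converges at a distribution $p$. Then $\lim_t\langle y_t\rangle$ exists for all distributions near $p$, and is a real analytic function of the distribution. If the algorithm is fading, this function extends to a meromorphic function on the whole of $\mathcal H$. If the algorithm is linear, the function is rational.*

Proof. For a word $xw$ whose oldest trial is $x$, put $u(xw)=y(xw)-y(w)$. Put $u(\emptyset)=y(\emptyset)$. By Cauchy-Schwarz and (5),

$$\sum_{|w|=t}|u(w)z^w|\le\|y_t-y_{t-1}\|_2\Big(\sum_x\frac{|z_x|^2}{p_x}\Big)^{t/2}\le C\rho^t\Big(\sum_x\frac{|z_x|^2}{p_x}\Big)^{t/2}.$$

Hence

$$\Phi(z)=\sum_wu(w)z^w \tag{6}$$

is holomorphic on the ellipsoid $\sum_x|z_x|^2/p_x<\rho^{-2}$, which contains both $0$ and $p$. At any distribution, the sum of the terms with $|w|\le t$ equals $\langle y_t\rangle$. This proves the first claim.

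For a two-stage algorithm $y(w)$ grows at most exponentially in $|w|$. So near $z=0$ we have

$$\Phi(z)=\Big(1-\sum_xz_x\Big)Y(z),\qquad Y(z)=\sum_wy(w)z^w. \tag{7}$$

Write the second stage as $v^t=\hat A_{x_t}(U^{t-1})v^{t-1}$, where $v=(V,1)$, and write $y=ev$ for a row vector $e$. In the linear case $Y(z)=e(I-\sum_xz_x\hat A_x)^{-1}v^0$. Thus $\Phi$ is rational. It has no pole at $p$, so its restriction to $\mathcal H$ is rational.

In the fading case, define an operator on row-vector valued functions $f\in C^r(Q)$ by

$$(\mathcal L_zf)(U)=\sum_xz_x\,f(T_x(U))\hat A_x(U).$$

Its powers are $\mathcal L_z^tf=\sum_{|w|=t}z^w(f\circ T_w)\hat A_w$, where $T_w$ and $\hat A_w$ are the composite updates along $w$. Regarding $e$ as a constant function, we get for small $z$

$$Y(z)=\big((I-\mathcal L_z)^{-1}e\big)(U^0)\,v^0. \tag{8}$$

There are constants $C_0$, $\Lambda$ and $\lambda<1$, independent of $r$, such that $\|\partial T_w\|\le C_0\lambda^{|w|}$ and $\|\hat A_w\|\le\Lambda^{|w|}$ on $Q$. Differentiate $(f\circ T_w)\hat A_w$ a total of $r$ times. The only term containing the $r$-th derivative of $f$ carries $r$ factors $\partial T_w$ and the undifferentiated matrix $\hat A_w$. So, with $|z|=\sum_x|z_x|$,

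$$\|\mathcal L_z^tf\|_{C^r}\le C_0^r\,(|z|\Lambda\lambda^r)^t\,\|f\|_{C^r}+C_{t,r,z}\,\|f\|_{C^{r-1}}. \tag{9}$$

Hennion's theorem [12] says that if $\|\mathcal L^tf\|\le C\kappa^t\|f\|+C_t\|f\|'$, and the unit ball of $\|\cdot\|$ is precompact for $\|\cdot\|'$, then the bounded operator $\mathcal L$ has essential spectral radius at most $\kappa$. It applies here by Arzelà-Ascoli.

Given any $M$, choose $r$ with $M\Lambda\lambda^r<1$. Then $I-\mathcal L_z$ is Fredholm of index zero throughout the ball $|z|<M$. Near any point of the ball, adding a fixed finite rank operator makes it invertible. So locally $(I-\mathcal L_z)^{-1}$ is a holomorphic operator divided by a finite determinant, which vanishes exactly where $I-\mathcal L_z$ is singular. None of these determinants vanishes identically, because the ball is connected and $\mathcal L_0=0$.

By (8), $Y$ is meromorphic on the ball. Since $M$ is arbitrary, (7) extends $\Phi$ meromorphically to $\mathbb C^d$. Its polar set misses $p$ and so does not contain $\mathcal H$. Hence its restriction to $\mathcal H$ is meromorphic. ∎

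The use of smoothness to shrink the essential spectrum follows Ruelle [13]. Observe that the conclusion is global. The limiting mean cannot have a branch point anywhere, even at complex "probabilities" far from the data.

## 4 Constructing Convergent Algorithms

### 4.1 Events

Our algorithms update their weights only when certain sequences of trials occur. Call the word $\mu=221$ the *marker*. Two occurrences of it cannot overlap. So, reading backwards from the present, the words between consecutive markers are i.i.d., and each marker-free word $w$ has probability $p^\mu p^w$. In particular, the sorted words $[k]=1^{k_1}2^{k_2}\cdots d^{k_d}$ are marker-free.

We attach labels to some marker-free words. An *event* occurs whenever the history ends in $\mu w\mu$ with $w$ labelled. Number the events $1,2,\dots$ backwards from the present. Their labels are i.i.d., with probabilities proportional to $p^w$. We need two facts.

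**(A) It is enough to prove convergence in the number of events.** Let $V_n$ be the output produced by the last $n$ events, and suppose that $\|V_n-V_\infty\|_4\le C\rho^n$ on $K$. We have $y_t=V_{\nu(t)}$, where $\nu(t)$ counts the events whose word $\mu w\mu$ lies within the last $t$ trials. Fix one labelled word $w$, and cut these trials into disjoint blocks of length $|\mu w\mu|$. The blocks equal $\mu w\mu$ independently, with probability bounded below on $K$. So $\Pr(\nu(t)\le\epsilon t)\le Ce^{-\epsilon t}$ for some $\epsilon>0$. Then (5) follows from Hölder's inequality:

$$\|y_t-V_\infty\|_2\le\sum_n\Pr(\nu(t)=n)^{1/4}\,\|V_n-V_\infty\|_4 .$$

**(B) A GLRW can detect finitely many kinds of event.** If finitely many words are labelled, events are recognized by a finite automaton whose state $\sigma^t$ holds the last few trials. Suppose that weights $W$ are updated affinely, with coefficients depending on $\sigma^{t-1}$ and $x_t$. Form all products $1[\sigma^t=\sigma]\,\pi(W^t)$, where $\sigma$ is a state and $\pi$ is a monomial of degree at most some fixed bound. Given $x_t$, each product is a fixed linear combination of the products at time $t-1$. So these products are the weights of a GLRW.

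### 4.2 Ratios and mixtures of ratios

**Theorem 2.** *Let $N=\sum_kN_kp^k$ and $D=\sum_kD_kp^k$ be real power series that converge on all of $\mathbb C^d$, with $D>0$ on $K$. Then a fading algorithm learns $N/D$ on $K$. If $N$ and $D$ are polynomials, a linear algorithm does so.*

Proof. For each exponent $k$ occurring in $N$ or $D$, give the word $[k]$ the label $k$. Label $k$ then has probability $p^k/Z$, where the normalizer $Z$ is bounded above and away from zero on $K$. Start from $V=0$, and at each event apply the RW update

$$\Delta V=\alpha(N_k-D_kV). \tag{10}$$

The coefficients $N_k,D_k$ are bounded, so $\langle(1-\alpha D_k)^4\rangle=1-4\alpha D/Z+O(\alpha^2)$. Fix $\alpha>0$ small enough that $\|1-\alpha D_k\|_4\le\gamma<1$ on $K$. Unrolling (10) gives

$$V_n=\sum_{i\le n}G_i,\qquad G_i=\alpha N_{k_i}\prod_{j<i}(1-\alpha D_{k_j}). \tag{11}$$

By independence $\|G_i\|_4\le C\gamma^i$, so the algorithm converges by (A). Its limiting mean is

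$$\sum_{i\ge1}\langle G_i\rangle=\sum_{i\ge1}\frac{\alpha N}{Z}\Big(1-\frac{\alpha D}{Z}\Big)^{i-1}=\frac ND. \tag{12}$$

For polynomials, (B) makes this a linear algorithm.

In general, set $B=2d+2$ and use the fading first stage $U^t=(U^{t-1}+2x_t)/B$ on $[0,1]$, with $U^0=0$. The base $B$ digits of $U^t$ are all even, and they list the past trials. Let $U_v$ be the value of $U$ after the word $v$. The number $B^{|v|}(U^t-U_v)$ lies in $[0,1]$ if the history ends in $v$, and outside $(-1,2)$ otherwise.

Take a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ outside $(-1,2)$. With $v_k=\mu[k]\mu$, define

$$\tilde D(U)=\sum_kD_k\,\chi\big(B^{|v_k|}(U-U_{v_k})\big),$$

and define $\tilde N$ in the same way. Since $D$ is entire, $\sum_k|D_k|B^{r|v_k|}<\infty$ for every $r$. So $\tilde D$ is $C^\infty$, and likewise $\tilde N$. The update $\Delta V=\alpha(\tilde N(U^t)-\tilde D(U^t)V)$, applied on every trial, has the form (4) and reproduces (10). ∎

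To go further, the first stage must hold a random parameter fixed for an unbounded time. The next proof combines three known devices: fair choices made from rearranged samples [14], integration by holding a uniform variable [15], and random truncation with reweighting [16].

**Theorem 3.** *Let $N(p,s)=\sum_kN_k(s)p^k$ and $D(p,s)=\sum_kD_k(s)p^k$ be finite sums whose coefficients are real $C^\infty$ functions of $s\in\mathbb R^m$. Suppose that $D>0$ on $K\times[0,1]^m$. Then*

$$F(p)=\int_{[0,1]^m}\frac{N(p,s)}{D(p,s)}\,ds \tag{13}$$

*is learnt on $K$ by a cascade with a single second-stage weight. If the coefficients are polynomials in $s$, the cascade can be taken to be bilinear.*

Proof. Let $M\ge2$ be an integer, to be chosen below, and put $\delta=1/M$. The labels are triples $(k,\beta,l)$, where $k$ occurs in $N$ or $D$, $\beta\in\{0,1\}^m$ and $1\le l\le M$. Number them $j=1,\dots,J$. Attach the $j$-th label to the word $1^{j-1}\,2\,1^{J-j+1}[k]$, where $k$ is its exponent.

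These words are distinct and marker-free, and their prefixes all have the same probability. So $k$, $\beta$ and $l$ are independent, $\beta$ and $l$ are uniform, and $k$ has probability $p^k/Z$ whatever the value of $M$. Call the event a *reset*, and write $R=1$, if $l=1$. Otherwise write $R=0$.

Start with $U=S=0\in\mathbb R^m$ and $V=0$. At each event perform, in order,

$$\begin{aligned}
U&\leftarrow U+\tfrac12(\beta-U),\\
S&\leftarrow S+R\,(U-S),\\
V&\leftarrow\frac{1-R}{1-\delta}\,\big\{V+\alpha\big(N_k(S)-D_k(S)V\big)\big\}.
\end{aligned} \tag{14}$$

The weights $U$ and $S$ stay in the unit cube and are updated affinely. The last line may use the old value of $S$, since $S$ changes only at resets. By (B), this is a cascade. If $N_k,D_k$ are polynomials, the coefficients in the last line are linear in the products formed in (B), so the cascade is bilinear.

Choose $\alpha$ so that $\|1-\alpha D_k(s)\|_4\le\gamma<1$ for all $p\in K$ and all $s$ in the cube. Then choose $M$ so that $\kappa=\gamma/(1-\delta)<1$. Define $G_i(s)$ by (11), with the coefficients evaluated at $s$. Independence and the product rule give

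$$\|G_i(s)\|_4\le C\gamma^i,\qquad\|G_i(s)-G_i(s')\|_4\le Ci\gamma^i|s-s'|.$$

Let $\tau$ be the index of the most recent reset. Running (14) on the last $n$ events gives

$$S_n=\sum_{i=\tau}^n2^{-(i-\tau+1)}\beta_i,\qquad V_n=\sum_{i\le n}\frac{1[\tau>i]}{(1-\delta)^i}\,G_i(S_n), \tag{15}$$

where $S_n=0$ if $\tau>n$. Define $S_\infty$ and $V_\infty$ by the same formulas. Conditioning on all the $\beta_i$ and $R_i$, we obtain

$$\|V_n-V_\infty\|_4\le C\sum_{i>n}\kappa^i+C\,\|S_n-S_\infty\|_4\sum_{i\ge1}i\kappa^i.$$

Each component of $S_n-S_\infty$ has modulus at most $1$. It has modulus at most $2^{-n/2}$ unless $\tau>n/2$, which has probability $(1-\delta)^{\lfloor n/2\rfloor}$. So the bound decays geometrically, and the algorithm converges by (A).

Finally, $S_\infty$ is uniform on the cube, and $S_\infty$, $\tau$ and the sequence $(k_i)$ are independent. Since $\Pr(\tau>i)=(1-\delta)^i$, equation (15) gives $\langle V_\infty\rangle=\int\sum_i\langle G_i(s)\rangle\,ds$. By (12), this is $F(p)$. ∎

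### 4.3 The classification

**Theorem 4.** *Let $F:\mathcal O\to\mathbb R$.*

*(i) Linear algorithms learn $F$ on $\mathcal O$ if, and only if, $F=N/D$ for real polynomials with $D>0$ on $\mathcal O$.*

*(ii) Fading algorithms learn $F$ on $\mathcal O$ if, and only if, $F=N/D$ for entire functions with real coefficients and $D>0$ on $\mathcal O$.*

*(iii) Cascades learn $F$ on $\mathcal O$ if, and only if, $F$ is real analytic. No class of algorithms learns any other function.*

Proof. If $F$ is learnt, apply Theorem 1 to an algorithm that learns it on a small closed ball about any given point. This shows that $F$ is analytic on $\mathcal O$.

In the fading case, $F$ also agrees near one point with a meromorphic function on $\mathcal H\cong\mathbb C^{d-1}$. Every meromorphic function on $\mathbb C^{d-1}$ is a quotient $N/D$ of entire functions whose germs are coprime at each point [17, Chapter VIII]. In the linear case we take coprime polynomials, whose germs are also coprime. By analytic continuation, $DF=N$ throughout $\mathcal O$. So at each point of $\mathcal O$ the germ of $D$ divides that of $N$, and therefore $D\ne0$ there. Multiplying $N$ and $D$ by $\overline{D(\bar z)}$ makes both real on $\mathcal O$, with $D>0$. Their Taylor coefficients in $p_1,\dots,p_{d-1}$ are then real. Together with Theorem 2, this proves (i) and (ii).

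It remains to write an analytic $F$ in the form (13) on a compact $K\subset\mathcal O$. The function $F(z/\sum_xz_x)$ extends holomorphically to a neighbourhood of $K$ in $\mathbb C^d=\mathbb R^{2d}$, and its real part $h$ is harmonic there. Let $\chi$ be a smooth cutoff with compact support in this neighbourhood and equal to $1$ near $K$. Then $f=\nabla^2(\chi h)$ has compact support disjoint from $K$. Choose a smooth $b\ge0$ that vanishes on the support of $f$ and is positive on $K$. For $p\in K$, the fundamental solution of the Laplacian gives

$$F(p)=c_d\int_{\mathbb R^{2d}}\frac{f(z)}{|z-p|^{2d-2}}\,dz=c_d\int_{\mathbb R^{2d}}\frac{f(z)}{(|z-p|^2+b(z))^{d-1}}\,dz, \tag{16}$$

where $|\cdot|$ is now the Euclidean norm and $c_d$ is a constant. The last denominator is a polynomial in $p$, smooth in $z$, and positive for all $p\in K$ and all $z$. Rescale a cube containing the support of $f$ to the unit cube and apply Theorem 3. ∎

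The three classes are distinct. The function $e^{p_1}$ belongs to the second but not the first, and $\sqrt{p_1}$ belongs to the third but not the second.

## 5 Learning the Maximum Likelihood Parameters

### 5.1 Which problems can be solved?

For ML estimation the first two classes coincide, and the third needs nothing beyond products of pairs of weights.

**Theorem 5.** *Suppose that the ML problem for a polynomial model is regular on $\mathcal O$, and let $F=\hat\theta_j$ be one of its parameters.*

*(i) For each compact $K\subset\mathcal O$, a bilinear cascade with a single second-stage weight learns $F$ on $K$.*

*(ii) If $F$ is rational, linear algorithms learn it on $\mathcal O$. If it is not, then for every fading algorithm the set of $p\in\mathcal O$ at which the algorithm converges with limiting mean $F(p)$ has measure zero.*

Proof of (i). We express $F$ as a multidimensional logarithmic residue [18], in a form that holds on all of $K$ at once. Let $h(p,\theta)$ be the gradient of the log-likelihood multiplied by $\prod_xP(x|\theta)$. This is a polynomial map. It vanishes at $\hat\theta(p)$, where its Jacobian $J(p)$ with respect to $\theta$ is invertible.

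Use the maximum norm on $\mathbb C^m$. By compactness there is $r>0$ such that, for all $p\in K$, the map

$$u\mapsto u-J(p)^{-1}h(p,\hat\theta(p)+u)$$

has derivative of norm at most $1/8$ on $|u|\le2r$. It vanishes at $u=0$, so it is bounded there by $r/4$. By the Weierstrass theorem, approximate $\hat\theta$ and $J^{-1}$ uniformly on $K$ by real polynomials $\tilde\theta(p)$ and $M(p)$. Put

$$H(p,u)=M(p)\,h(p,\tilde\theta(p)+u),\qquad\eta=u-H.$$

For close enough approximations, we have for $p\in K$ and $|u|\le2r$

$$|\eta|\le r/2,\qquad\|\partial_u\eta\|\le1/2,\qquad|\hat\theta-\tilde\theta|<r. \tag{17}$$

Fix $p\in K$. For $|\zeta|\le r$ and $0\le\lambda\le1$, the contraction principle gives a unique solution $u=\phi_\lambda(\zeta)$ of $u=\zeta+\lambda\eta(u)$ in $|u|\le2r$. It satisfies $|u|\le3r/2$, and it is smooth in $\lambda$ and holomorphic in $\zeta$. The map $\phi_0$ is the identity, and $H(\phi_1(\zeta))=\zeta$. By uniqueness, $\phi_1(0)=\hat\theta-\tilde\theta$.

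Let $\mathbb T$ be the torus $|\zeta_1|=\dots=|\zeta_m|=r$. On $\mathbb T$, every component of $H(\phi_\lambda(\zeta))=\zeta-(1-\lambda)\eta$ has modulus at least $r/2$. So the tori $\phi_\lambda(\mathbb T)$ avoid the poles of the form

$$(\tilde\theta_j+u_j)\,\frac{dH_1\wedge\dots\wedge dH_m}{H_1\cdots H_m}.$$

This form is holomorphic of top degree, and hence closed. By Stokes' theorem, its integrals over $\phi_0(\mathbb T)$ and $\phi_1(\mathbb T)$ agree. In the second we have $H=\zeta$, so Cauchy's formula evaluates it as $(2\pi i)^m(\tilde\theta+\phi_1(0))_j$. Therefore

$$\hat\theta_j(p)=\frac1{(2\pi i)^m}\int_{\mathbb T}(\tilde\theta_j(p)+u_j)\,\frac{\det\partial_uH(p,u)}{H_1(p,u)\cdots H_m(p,u)}\,du_1\cdots du_m. \tag{18}$$

Parametrize each circle once by

$$u_l=r\Big(\frac{1-s_l+is_l}{1-s_l-is_l}\Big)^2,\qquad 0\le s_l\le1.$$

Then (18) becomes $\int_{[0,1]^m}(N'/D')\,ds$, where $N',D'$ are complex polynomials in $(p,s)$ and $D'\ne0$ on $K\times[0,1]^m$. Taking real parts gives (13) with the real polynomials $N=\mathrm{Re}(N'\overline{D'})$ and $D=|D'|^2$. Theorem 3 now applies.

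Proof of (ii). If the analytic function $F$ is rational, its reduced denominator has no zero in $\mathcal O$, and Theorem 4(i) applies.

Now suppose that, for some fading algorithm, the stated set is not null. Then it has a point $p$ near which it is not null. By Theorem 1 the limiting mean is analytic near $p$, so it equals $F$ near $p$. Hence $F$ extends meromorphically to $\mathcal H$.

Since $F$ is algebraic, it satisfies an identity $c_0F^n+c_1F^{n-1}+\dots+c_n=0$ with polynomial coefficients and $c_0\not\equiv0$ on $\mathcal H$. The identity persists for the extension. Thus $c_0F$ is a root of a monic equation with polynomial coefficients. Off the polar set of $F$, it is therefore bounded by a power of $2+|z|$. By Riemann's extension theorem it is entire, and by Liouville's theorem it is a polynomial. So $F$ is rational. ∎

Apply this to the $PC$ model of Section (2). By equation (3), every linear or fading algorithm misses the ML causal powers at almost every data distribution, however many weights it has. This is consistent with the positive result of [1], which concerns data generated by the model. Those distributions form a set of measure zero. A bilinear cascade, on the other hand, learns the ML causal powers on any compact set of distributions, whether or not they fit the model.

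Observe that degree two is the least possible. Theorem 5(ii) also shows why the weight $S$ in (14) is held between resets. If the first stage contracted along every sequence of trials, no smooth choice of learning rates could work.

### 5.2 Fluctuations

A correct mean would be of little use if the fluctuations were much larger than those of the ML estimator. Let $\psi_p(x)$ be the derivative of $F$ at $p$ in the direction $e_x-p$, where $e_x$ is the point mass at $x$. Applying $F$ to the frequencies in $n$ trials gives $F(p)+n^{-1}\sum_i\psi_p(x_i)$ to first order. Our algorithms can match this while remaining unbiased.

**Theorem 6.** *Suppose that the linear, fading, cascade or bilinear class learns $F$ on $\mathcal O$, and let $K\subset\mathcal O$ be compact. For each $n$, the same class contains an algorithm that learns $F$ on $K$ and whose output $\tilde y$ satisfies*

$$\Big\|\tilde y_t-F(p)-\frac1n\sum_{i=0}^{n-1}\psi_p(x_{-i})\Big\|_2\le\frac Cn\qquad\text{for all }t\ge n,\ p\in K. \tag{19}$$

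*The constant $C$ does not depend on $n$.*

Proof. Take an algorithm in the class that learns $F$ on a compact neighbourhood of $K$. Let a bar denote the average over all orderings of the last $n$ trials. Define $\tilde y_t=y_t+(\bar y_n-y_n)$ for $t\ge n$, and $\tilde y_t=y_t$ before that. The correction has mean zero and depends only on the last $n$ trials. It can be added within the class by (B) or, in the fading case, by the digit code of Theorem 2. So the new algorithm learns $F$.

Put $u_i=y_i-y_{i-1}$, which depends on the last $i$ trials and has $\|u_i\|_2\le C\rho^i$. Let $\psi_i(x)$ be the derivative of the polynomial $\langle u_i\rangle$ in the direction $e_x-p$. Explicitly,

$$\psi_i(x)=\sum_{l=0}^{i-1}\big(\langle u_i\mid x_{-l}=x\rangle-\langle u_i\rangle\big),$$

so $\|\psi_i\|_2\le i\|u_i\|_2$. Differentiating (6) term by term shows that $\sum_i\psi_i=\psi_p$.

For $i\le n$, the average $\bar u_i$ is a U-statistic of order $i$. Its Hoeffding decomposition [19] is

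$$\bar u_i=\langle u_i\rangle+\frac1n\sum_{l=0}^{n-1}\psi_i(x_{-l})+r_i.$$

If $\sigma_l^2$ is the variance of the canonical component of order $l$ of its symmetrized kernel, then

$$\|r_i\|_2^2=\sum_{l=2}^i\frac{\binom il^2}{\binom nl}\sigma_l^2\le\frac{i^2}{n^2}\sum_{l=2}^i\binom il\sigma_l^2\le\frac{i^2}{n^2}\|u_i\|_2^2.$$

Sum these decompositions over $i\le n$. The remainders contribute at most $Cn^{-1}\sum_ii\rho^i$. The omitted terms with $i>n$, and the difference $y_t-y_n$, contribute $O(n\rho^n)$. This proves (19). ∎

So the stationary variance is $\langle\psi_p^2\rangle/n+O(n^{-3/2})$. When $F$ is an ML parameter and the data fit the model, the leading term is the Cramér-Rao bound for $n$ trials.

## 6 Generalization

Our results place no limit on the number of causes. Consider the generalized $PC$ model of [1,5], with generative causes $C_i$, preventative causes $L_j$, and a background cause $C_0=1$:

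$$P(E=1|\vec C,\vec L)=\Big\{1-\prod_{i\ge0}(1-\omega_iC_i)\Big\}\prod_j(1-\Omega_jL_j). \tag{20}$$

The algorithm given for it in [1] needs $\omega_0$ to be known, and it discards compound trials.

Suppose that the design presents the background alone, each other cause alone with the background, and any collection of compounds. Take data generated by (20) with parameters in $(0,1)$. Let $P_0$, $P_i$ and $P'_j$ be the rates of the effect for the background alone, with $C_i$, and with $L_j$. Then

$$\omega_0=P_0,\qquad\omega_i=\frac{P_i-P_0}{1-P_0},\qquad\Omega_j=1-\frac{P'_j}{P_0}.$$

These formulas are a smooth left inverse of the model. So the true parameters are the unique maximizer, and the Fisher information is positive definite. Since the closed parameter cube is compact, the maximizers for nearby data are close to the true parameters. The implicit function theorem then makes them unique and smooth.

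Hence the ML problem is regular on a connected open set containing all these model distributions. On each compact subset, Theorems 5 and 6 give bilinear cascades that learn all the ML parameters, including $\omega_0$. To first order they use the compound trials as efficiently as ML does.

## 7 Conclusion

We classified what linear, fading and cascaded Rescorla-Wagner algorithms can learn. For regular polynomial models this answers the problem raised at the end of [1]. Linear rules solve the ML problems that have rational solutions, and smooth fading non-linearities add none. Letting one linear rule set the coefficients of another solves them all.

Our constructions depend on the compact set $K$, and we have not tried to make them fast or to keep the first stage small. They establish what is possible, and are not proposed as models of human learners. The impossibility result does not cover non-linear rules that contract only on average, and by Theorem 5(i) it cannot. It remains open how few weights suffice, and whether a single bilinear cascade can learn the $PC$ parameters on the entire open simplex.
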